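# A Sharp Sard Theorem for the Moreau Envelope Reformulation of Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao et al. (2023) replace the lower level of a bilevel program by the constraint that its objective exceed its Moreau envelope by at most a tolerance $\epsilon$. They verify a constraint qualification when the lower level is strictly convex. We ask whether, for a merely convex lower level, one can at least choose $\epsilon$ so that the qualification holds on the feasible set. The answer depends on the total number $N$ of variables. We prove that the exceptional tolerances can be exactly as large, up to countable unions, as the critical values of a $C^{1,1}$ function of $N-1$ variables. Hence almost every tolerance works when $N\le3$, even for nonsmooth and constrained lower levels. For each $N\ge4$ we construct one jointly convex, continuously differentiable lower level for which no tolerance works: for every $\epsilon>0$, some least-squares objective has a unique minimizer, and it admits no Lagrange multiplier. We also show that a scalar change of the lower level objective removes the obstruction in all dimensions, with a sharp quantitative bound.

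## 1 Introduction

In a bilevel program, part of the decision is required to solve a second optimization problem. We consider

$$
{\rm (BP)}\qquad \min_{x\in X,\ y\in Y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{w\in Y}\{f(x,w): g(x,w)\le0\},
$$

where $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$, $n\ge0$, $m\ge1$, and $S(x)\neq\emptyset$ on $X$. We write $z=(x,y)$, $N=n+m$ and $C=\{z\in X\times Y:g(z)\le0\}$.

The condition $y\in S(x)$ can be written as $f(x,y)\le v(x)$, where $v$ is the lower level value function. Gao et al. (2023) replace $v$ by the Moreau envelope

$$
v_\gamma(x,y)=\inf_w\Big\{f(x,w)+\delta_C(x,w)+\frac1{2\gamma}\|w-y\|^2\Big\},
$$

where $\delta_C$ is the indicator function of $C$. For small $\gamma$, the envelope inherits weak convexity from $f$, which makes difference of convex (DC) algorithms applicable. The exact constraint $f\le v_\gamma$ violates the usual constraint qualifications, so their algorithm, iP-DwCA, is run on

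$$
{\rm (VP)}^\epsilon_\gamma\qquad \min_{z\in C}\ F(z)\quad\text{s.t.}\quad G_\gamma(z):=f(z)-v_\gamma(z)\le\epsilon .
$$

For the value function, every positive tolerance restores the constraint qualification (Ye et al., 2023, Proposition 8). For the Moreau envelope, Gao et al. (2023, Proposition 17) prove this when $f(x,\cdot)$ is strictly convex. For smooth data and a fixed lower level feasible set, Alcantara et al. (2026) show that it suffices for $f(x,\cdot)$ to be constant on every segment on which it is affine. These criteria leave out linear programs and the underdetermined lasso. Bai et al. (2024) observe that iterates can stall near stationary points of $G_\gamma$, and they add a correction step to escape such points.

This raises a question: *for a general convex lower level, how many tolerances fail to regularize the problem?*

Questions of this kind are usually settled by a Sard theorem, which requires $C^N$ constraints (Spingarn and Rockafellar, 1979) or definable ones (Bolte et al., 2018). Here $G_\gamma$ is only DC. For DC functions, Sard's theorem holds in two variables, by a result of Landis proved in detail by Pavlica and Zajíček (2006). It fails in three variables (Whitney, 1935).

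We show that convexity of the lower level is worth exactly one dimension. Almost every tolerance is regular if $N\le3$. If $N\ge4$, every tolerance can be exceptional, and Lagrange multipliers can fail to exist at each of them. This happens for a jointly convex lower level, whose value function relaxation is always regular. The same threshold is known for critical values of distance functions (Ferry, 1976; Fu, 1985), although we do not use those results.

Section 2 describes the points at which the constraint qualification fails. Section 3 proves the Sard theorem and its converse, and Section 4 constructs the counterexample. Section 5 gives a remedy that works in all dimensions, and Section 6 treats hyperparameter tuning.

## 2 Degenerate points of the Moreau envelope reformulation

### 2.1 Subgradients of the Moreau envelope function

Put $h=f+\delta_C$. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The symbol $\partial$ denotes the Fréchet subdifferential.

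**Assumption 1.** The set $C$ is nonempty, closed and convex. The function $h$ is lower semicontinuous and $\rho$-weakly convex, $h(x,\cdot)$ is convex for every $x$, and $\gamma>0$ satisfies $\gamma\rho<1$.

This is the setting of Gao et al. (2023), with closedness made explicit, and we assume it throughout. By their Theorem 2 and its proof, $v_\gamma$ is a proper $\rho_\gamma$-weakly convex function on $\mathbb R^N$, where $\rho_\gamma=\rho/(1-\gamma\rho)$.

For $z=(x,y)\in C$, let $\tilde y$ be the unique minimizer in the definition of $v_\gamma(z)$. Set $\tilde z=(x,\tilde y)$ and $p=(y-\tilde y)/\gamma$. The point $\tilde y$ is characterized by $p\in\partial_yh(\tilde z)$. In particular $h(z)\ge h(\tilde z)+\gamma\|p\|^2$, so

$$
G_\gamma(z)=h(z)-h(\tilde z)-\tfrac\gamma2\|p\|^2\ \ge\ \tfrac\gamma2\|p\|^2. \tag{1}
$$

Thus $G_\gamma(z)>0$ exactly when $p\ne0$. We need a multiplier-free form of Theorem 5 of Gao et al. (2023).

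**Lemma 1.** For $z\in C$, we have $\partial v_\gamma(z)=\{(\xi,q)\in\partial h(\tilde z):q=p\}$.

*Proof.* Let $(\xi,q)\in\partial v_\gamma(z)$. The bound $v_\gamma(x,y')\le h(\tilde z)+\|y'-\tilde y\|^2/(2\gamma)$ is tight at $y'=y$, so $q=p$. The bound $v_\gamma(z+d)\le h(\tilde z+d)+\frac\gamma2\|p\|^2$ is tight at $d=0$, so $(\xi,q)\in\partial h(\tilde z)$.

Conversely, let $(\xi,p)\in\partial h(\tilde z)$. For all $a,b,c$, weak convexity gives

$$
h(x+a,\tilde y+c)+\frac{\|y+b-\tilde y-c\|^2}{2\gamma}\ge v_\gamma(z)+\langle\xi,a\rangle+\langle p,b\rangle-\frac\rho2\|a\|^2+\frac{\|b-c\|^2}{2\gamma}-\frac\rho2\|c\|^2 .
$$

The last two terms sum to at least $-\frac{\rho_\gamma}2\|b\|^2$. Minimizing over $c$ shows that $(\xi,p)\in\partial v_\gamma(z)$. ∎

### 2.2 Exceptional tolerances

The no nonzero abnormal multiplier constraint qualification (NNAMCQ) for ${\rm (VP)}_\gamma^\epsilon$ requires

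$$
0\notin\partial f(z)-\partial v_\gamma(z)+\mathcal N_C(z) \tag{2}
$$

when $G_\gamma(z)=\epsilon$. Its extended form, ENNAMCQ, requires (2) when $G_\gamma(z)\ge\epsilon$.

**Definition 2.** A point $z\in C$ is *degenerate* if $G_\gamma(z)>0$ and $\partial h(z)\cap\partial v_\gamma(z)\neq\emptyset$. The set of *exceptional tolerances* is
$$\mathcal E_\gamma=\{G_\gamma(z):z\text{ is degenerate}\}.$$

Since $\partial f+\mathcal N_C\subseteq\partial h$, any point with $G_\gamma>0$ that violates (2) is degenerate. This remains true if $v_\gamma$ is extended with finite values beyond $X\times\mathbb R^m$, as in Gao et al. (2023), because extension only shrinks $\partial v_\gamma$.

Consequently, NNAMCQ holds at all feasible points when $\epsilon\in(0,\infty)\setminus\mathcal E_\gamma$, and ENNAMCQ holds for all $\epsilon>0$ when $\mathcal E_\gamma=\emptyset$. If $C=\mathbb R^N$, a point with $G_\gamma>0$ is degenerate exactly when it violates (2).

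**Proposition 3.** A point $z\in C$ is degenerate if and only if there is $\zeta=(\xi,p)$ with $p\ne0$ and

$$
\zeta\in\partial h(x,y)\cap\partial h(x,y-\gamma p). \tag{3}
$$

In that case, for $0<t\le\gamma$, the minimizer defining $v_t(z)$ is $y-tp$, and

$$
h(x,y-tp)=h(z)-t\|p\|^2,\qquad G_t(z)=\tfrac t2\|p\|^2. \tag{4}
$$

*Proof.* Condition (3) forces $\tilde y=y-\gamma p$, so the equivalence follows from Lemma 1 and (1). Under (3), both $y$ and $y-\gamma p$ minimize the convex function $h(x,\cdot)-\langle p,\cdot\rangle$. So does every point between them. This gives the first identity in (4), and also $p\in\partial_yh(x,y-tp)$, from which the rest follows. ∎

For example, $f(y)=|y|$ on $\mathbb R$ has $\mathcal E_\gamma=\{\gamma/2\}$.

The proof shows that $p$ is a partial subgradient along the whole segment. We will need the same for the full vector $\zeta$, and this holds at points of differentiability.

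**Lemma 4.** Let $z$ be degenerate, with $\partial h(z)=\partial v_\gamma(z)=\{\zeta\}$ and $\zeta=(\xi,p)$. Then $\zeta\in\partial h(x,y-tp)$ for all $t\in[0,\gamma]$.

*Proof.* A proper convex function with a unique subgradient at a point is finite nearby and differentiable there (Rockafellar, 1970, Theorem 25.1). Hence $h$ and $v_\gamma$ are finite near $z$ and have gradient $\zeta$ at $z$.

Let $t=\tau\gamma$ with $0<\tau<1$. For $z'=(x',y')$ near $z$, let $w$ attain $v_\gamma(z')$. Test the infimum defining $v_t(z')$ at $(1-\tau)y'+\tau w$. Convexity of $h(x',\cdot)$ gives

$$
v_t(z')\le(1-\tau)h(z')+\tau v_\gamma(z').
$$

By (4), equality holds at $z$. The function $v_t$ is weakly convex and finite near $z$, so it has a subgradient there. This subgradient must be the gradient $\zeta$ of the right-hand side. Lemma 1, with parameter $t$, completes the proof. ∎

## 3 A Sard theorem for the exceptional tolerances

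### 3.1 Critical values of DC functions

Let $C^{1,1}(\mathbb R^d)$ be the class of functions with Lipschitz gradient. Let $\mathcal S_d$ be the family of subsets of $\mathbb R$ that can be covered by countably many sets of the form

$$
\{\varphi(u):\nabla\varphi(u)=0\},\qquad \varphi\in C^{1,1}(\mathbb R^d).
$$

Thus $\mathcal S_0$ consists of the countable sets, and $\mathcal S_{d-1}\subseteq\mathcal S_d$. Each family is closed under dilations and countable unions.

A map between Euclidean spaces is DC if each component is a difference of finite convex functions. We use two classical facts.

* **(H)** Compositions of DC maps are DC (Hartman, 1959).
* **(Z)** The points at which a finite convex function on $\mathbb R^d$ has more than one subgradient are covered by the ranges of countably many DC maps $\mathbb R^{d-1}\to\mathbb R^d$ (Zajíček, 1979).

Infinite values cause no difficulty. Suppose that $A$ is proper and convex, $\zeta\in\partial A(z)$, and $k\ge\|\zeta\|$ is an integer. Then $A^k=\inf_{z'}\{A(z')+k\|\cdot-z'\|\}$ is finite and convex, with

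$$
A^k(z)=A(z),\qquad\zeta\in\partial A^k(z). \tag{5}
$$

In particular, (Z) holds for proper convex functions.

The last step of the next proof uses the observation of Hiriart-Urruty (1991) that smoothing both terms of a DC function by Moreau envelopes preserves critical values.

**Lemma 5.** Let $A,B$ be proper convex functions on $\mathbb R^N$, and let $\Psi:\mathbb R^d\to\mathbb R^N$ be DC. Then

$$
\{A(z)-B(z):z\in\Psi(\mathbb R^d),\ \partial A(z)\cap\partial B(z)\ne\emptyset\}\in\mathcal S_d.
$$

*Proof.* By (5) we may assume that $A$ and $B$ are finite. We use induction on $d$, the case $d=0$ being trivial.

By (H), we can write $A\circ\Psi$, $B\circ\Psi$ and the components of $\Psi$ as differences of finite convex functions. Let $\Sigma$ be the set where at least one of these finitely many convex functions is not differentiable. By (Z), $\Sigma$ is covered by the ranges of countably many DC maps $\Psi_j:\mathbb R^{d-1}\to\mathbb R^d$. The induction hypothesis for $\Psi\circ\Psi_j$ accounts for the values coming from $\Sigma$.

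Now let $u\notin\Sigma$ and $\zeta\in\partial A(\Psi(u))\cap\partial B(\Psi(u))$. Both $A\circ\Psi-\langle\zeta,\Psi\rangle$ and $B\circ\Psi-\langle\zeta,\Psi\rangle$ are differentiable and minimal at $u$. Hence $(A-B)\circ\Psi$ has zero gradient at $u$. The chosen decompositions give $(A-B)\circ\Psi=Q_1-Q_2$, where $Q_1,Q_2$ are convex and independent of $u$, and $\nabla Q_1(u)=\nabla Q_2(u)=:\eta$.

The envelopes $\bar Q_i=\min_{u'}\{Q_i(u')+\frac12\|\cdot-u'\|^2\}$ belong to $C^{1,1}(\mathbb R^d)$ and satisfy

$$
\bar Q_i(u+\eta)=Q_i(u)+\tfrac12\|\eta\|^2,\qquad\nabla\bar Q_i(u+\eta)=\eta.
$$

Therefore $(A-B)(\Psi(u))$ is a critical value of the single function $\bar Q_1-\bar Q_2$. ∎

### 3.2 Removing one dimension

Taking $\Psi$ to be the identity in Lemma 5 gives $\mathcal E_\gamma\in\mathcal S_N$. Lemma 4 lets us do better, by sliding a degenerate point along its segment until it meets a hyperplane from a fixed countable family.

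**Theorem 6.** Under Assumption 1, $\mathcal E_\gamma\in\mathcal S_{N-1}$.

*Proof.* The functions $A=h+\frac{\rho_\gamma}2\|\cdot\|^2$ and $B_t=v_t+\frac{\rho_\gamma}2\|\cdot\|^2$, for $0<t\le\gamma$, are proper and convex. We split the degenerate points $z$ into two classes.

*Case 1: $\partial h(z)$ or $\partial v_\gamma(z)$ has more than one element.* By (Z), these points lie in the ranges of countably many DC maps $\mathbb R^{N-1}\to\mathbb R^N$. Lemma 5, applied to $A$ and $B_\gamma$, shows that their values form a set in $\mathcal S_{N-1}$.

*Case 2: $\partial h(z)=\partial v_\gamma(z)=\{\zeta\}$, with $\zeta=(\xi,p)$.* Choose $i$ with $p_i\ne0$, and then $t\in(0,\gamma/2)$ with $y_i-tp_i\in\mathbb Q$. Put $y'=y-tp$ and $z'=(x,y')$. By Lemma 4,

$$
\zeta\in\partial h(x,y')\cap\partial h\big(x,y'-\tfrac\gamma2p\big).
$$

By Proposition 3, $z'$ is degenerate for the parameter $\gamma/2$, and $G_\gamma(z)=2G_{\gamma/2}(z')$. Moreover, $z'$ lies on one of the countably many hyperplanes on which a coordinate takes a fixed rational value. Apply Lemma 5 to $A$, $B_{\gamma/2}$ and affine parametrizations of these hyperplanes. ∎

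**Corollary 7.** The set $\mathcal E_\gamma$ is countable if $N=1$, has zero $\frac12$-dimensional Hausdorff measure if $N=2$, and has zero Lebesgue measure if $N=3$. In particular, if $n+m\le3$, then for almost every $\epsilon>0$, NNAMCQ holds at every feasible point of ${\rm (VP)}^\epsilon_\gamma$.

*Proof.* The critical values of a DC function on $\mathbb R$, and hence of a $C^{1,1}$ function, have zero $\frac12$-dimensional Hausdorff measure (Pavlica, 2008). Those of a $C^{1,1}$ function on $\mathbb R^2$ have zero Lebesgue measure (Bates, 1993). ∎

### 3.3 A converse

Theorem 6 is optimal in every dimension, and for every division of the variables between the two levels.

**Proposition 8.** Let $\varphi\in C^{1,1}(\mathbb R^{N-1})$, and let $K$ be a compact set of critical points on which $\varphi>0$. For each $\gamma>0$ there is a convex coercive $f\in C^{1,1}(\mathbb R^N)$ such that, with $C=\mathbb R^N$, we have $\varphi(K)\subseteq\mathcal E_\gamma$.

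Consequently, a subset of $(0,\infty)$ can be covered by the exceptional sets of countably many programs with given $(n,m)$ if and only if it belongs to $\mathcal S_{n+m-1}$.

*Proof.* After dilating the argument of $\varphi$, we may assume that $\frac\gamma2\|u\|^2<\varphi(u)$ on $K$. Let $L$ be a Lipschitz constant of $\nabla\varphi$. For $\zeta=(\xi,p)\in\mathbb R^N$, let $u$ denote its first $N-1$ coordinates, and put

$$
H(\zeta)=\tfrac{L+1}2\|\zeta\|^2+\max\big\{\tfrac\gamma2\|p\|^2-\varphi(u),\,0\big\}.
$$

This function is finite and strongly convex. Its conjugate $f=H^*$ is therefore convex, coercive and $C^{1,1}$.

Given $u\in K$, choose the last coordinate of $\zeta$ so that $\frac\gamma2\|p\|^2=\varphi(u)$. Since $\nabla\varphi(u)=0$,
$$\partial H(\zeta)=(L+1)\zeta+[0,\gamma]\,(0,p).$$
Thus $\nabla f=\zeta$ on this segment. By Proposition 3, its upper endpoint is degenerate with value $\varphi(u)$.

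The last assertion follows from this and Theorem 6, because $\{\nabla\varphi=0,\ \varphi>0\}$ is a countable union of compact sets. ∎

**Remark 9.** The gain of one dimension is due to convexity in $y$. Let $N=3$ and $f(z)=y_m+\varphi(z)$, where $\varphi\in C^2$ is supported in $\{\|z\|\le\gamma/4\}$ and $\|\nabla^2\varphi\|<1/\gamma$. Take $X$ and $Y$ to be large balls. For $\|z\|<\gamma/2$, the proximal step lowers $y_m$ by $\gamma$, so $G_\gamma=\gamma/2+\varphi$ there. By Lemma 11 below, after a cutoff and rescaling, the critical values of $\varphi$ can fill an interval.

## 4 A convex lower level with no regular tolerance

In this section $C=\mathbb R^N$ and $f$ is differentiable. A KKT point of ${\rm (VP)}_\gamma^\epsilon$ must then satisfy $\nabla F+\lambda\nabla G_\gamma=0$ for some $\lambda\ge0$.

**Theorem 10.** Let $m\ge1$, $n+m\ge4$ and $\bar\gamma>0$. There is a convex, coercive, continuously differentiable $f:\mathbb R^N\to\mathbb R$, with $S(x)=\{0\}$ for all $x$, such that the following hold for every $\gamma\in(0,\bar\gamma]$.

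(a) $\mathcal E_\gamma=(0,\infty)$.

(b) For every $\epsilon>0$ there is $a\in\mathbb R^N$ such that ${\rm (VP)}^\epsilon_\gamma$ with $F(z)=\|z-a\|^2$ has a unique global solution, and this solution is not a KKT point.

If $N\ge6$, then $\nabla f$ can be taken Lipschitz. The same holds for $N\in\{4,5\}$ if the objective in (b) is allowed to be a convex $C^1$ function.

We start from a function of the type introduced by Whitney (1935). Appendix A constructs it from sums of Cantor sets, following the idea of Grinberg (1985).

**Lemma 11.** Let $d\ge3$ and $\beta=d-\frac12$. There are $\Phi\in C^{d-1}(\mathbb R^d)$, a compact set $K$ with $\Phi(K)=[0,1]$, and a constant $c_0$ such that

$$
|\Phi(u')-\Phi(u)|\le c_0\|u'-u\|^\beta\qquad(u\in K,\ u'\in\mathbb R^d).
$$

We use $\Phi$ to build a hypersurface on which $\|y\|$ has an interval of critical values. We then modify $\frac12\|z\|^2$ so that it becomes affine along the inner normals of this hypersurface. The model is the convex function $\frac12(\|z\|^2-\operatorname{dist}^2(z,M))$ of Asplund (1969).

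*Proof of Theorem 10.* Apply Lemma 11 with $d=N-1$, so that $\beta=N-\frac32>2$. Fix $r\in(1,2]$, to be chosen at the end.

**Step 1: the hypersurface.** On the open hemisphere $U=\{\omega:\|\omega\|=1,\ \omega_N>0\}$, use the chart $\kappa(\omega)=(\omega_1,\dots,\omega_{N-1})/\omega_N$. The $y$-component $\omega_y$ does not vanish on $U$. Choose a $C^{N-2}$ function $W$ on the unit sphere, compactly supported in $U$, such that

$$
W(\omega)=\Phi(\kappa(\omega))-\log\|\omega_y\|\quad\text{near }\kappa^{-1}(K).
$$

Let $M=\{e^{W(\omega)}\omega:\|\omega\|=1\}$, and let $Z\subseteq M$ be the part lying over $\kappa^{-1}(K)$.

On $M$ near $Z$, the $y$-component has norm $e^{\Phi(\kappa(\omega))}$. This norm therefore maps $Z$ onto $[1,e]$. Moreover, for $\bar z=(\xi,p)\in Z$,

$$
\|p'\|^2-\|p\|^2=O(\|\zeta'-\bar z\|^\beta)\qquad\text{as }\zeta'=(\xi',p')\to\bar z\text{ in }M. \tag{6}
$$

Hence $(0,p)$ is normal to $M$ at $\bar z$. It points outward, because $M$ is a radial graph and $\langle(0,p),\bar z\rangle>0$.

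Let $D$ be the signed distance to $M$, positive outside. Since $M$ is a compact $C^{N-2}$ hypersurface and $N-2\ge2$, the function $D$ is $C^{N-2}$ on a tube $T=\{|D|<\delta_0\}$ (Krantz and Parks, 1981). On this tube,
$$\|\nabla D\|=1,\qquad \nabla^2D\,\nabla D=0,$$
and $\pi(z)=z-D(z)\nabla D(z)$ is the nearest point of $M$.

Shrink $\delta_0$ so that the following also hold.

* $\|\nabla^2D\|\le\Lambda$ on $T$, for some $\Lambda>0$.
* $T\subseteq\{z\ne0:|\log\|z\|-W(z/\|z\|)|<\frac13\}$. The tubes $e^jT$, $j\in\mathbb Z$, are then disjoint, and locally finite away from $0$.
* $D=\|\cdot\|-1$ near every point of $T$ with $y=0$. This is possible because $M$ agrees with the unit sphere near $\{y=0\}$.

**Step 2: the convex function.** Choose a convex $C^1$ function $\theta$ on $\mathbb R$, smooth away from $0$, with $\theta(t)=t_+^r$ near $0$ and $\theta(t)=t^2/2$ for $|t|\ge1$. These pieces can be joined convexly, because the tangent line at each of $-1,0,1$ passes strictly below the prescribed values at the other two points.

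Fix $0<\eta<\min\{\delta_0,1/\Lambda\}$ and put $\chi(t)=t^2/2-\eta^2\theta(t/\eta)$. Then $\chi$ is supported in $[-\eta,\eta]$, $|\chi'|\le\eta$, and $\chi''\le1$ as a distribution. For some $c>0$ and $\delta\in(0,\eta)$,

$$
\chi(t)=t^2/2-c\,t_+^r\qquad(|t|\le\delta). \tag{7}
$$

Define

$$
f_0(z)=\tfrac12\|z\|^2-\sum_{j\in\mathbb Z}e^{2j}\chi\big(D(e^{-j}z)\big).
$$

At each point at most one term of the sum is nonzero, and $f_0(ez)=e^2f_0(z)$. Thus $f_0$ is $C^1$, also at the origin.

To prove convexity, suppose first that $\chi$ is smooth. On $T$,

$$
\nabla^2f_0=I-\chi''(D)\,\nabla D\,\nabla D^\top-\chi'(D)\,\nabla^2D .
$$

This matrix has the eigenvector $\nabla D$, with eigenvalue $1-\chi''(D)\ge0$. On the orthogonal complement it is at least $(1-\eta\Lambda)I$. By scaling, $\nabla^2f_0\succeq0$ away from the origin. So $f_0$ is convex on lines that miss the origin, and by continuity on all lines.

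For the actual $\chi$, apply this argument to its mollifications, which obey the same derivative bounds and are supported in $(-\delta_0,\delta_0)$. Then pass to the limit. If $r=2$, the Hessians are uniformly bounded, so $\nabla f_0$ is Lipschitz.

Every ray from the origin contains points arbitrarily close to $0$ at which $f_0=\frac12\|z\|^2>0$. By convexity, $f_0$ is strictly increasing along rays, and by scaling it is coercive. Near any point $(x,0)\ne0$, it depends only on $\|z\|$. Hence $y=0$ is a strict local minimizer of the convex function $f_0(x,\cdot)$ for every $x$, and $S(x)=\{0\}$.

**Step 3: degenerate points.** Let $\gamma\le\gamma_0:=\delta/(2e)$, and let $G_\gamma$ be the gap of $f_0$. By (7), on $\{|D|<\delta\}$ we have

$$
f_0=f_1+cD_+^r,\qquad f_1:=\tfrac12\|\cdot\|^2-\tfrac12D^2,\qquad\nabla f_1=\pi,\qquad\nabla^2f_1\succeq0 .
$$

Fix $\bar z=(\xi,p)\in Z$, with outer unit normal $\nu=(0,p)/\|p\|$. For $0\le t\le\gamma$, the point $\bar z-t(0,p)$ lies on the inner normal, within distance $\delta/2$ of $\bar z$. At this point $\nabla f_0=\pi=\bar z$. Proposition 3 and Lemma 1 give

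$$
G_\gamma(\bar z)=\epsilon:=\tfrac\gamma2\|p\|^2,\qquad\nabla G_\gamma(\bar z)=0. \tag{8}
$$

**Step 4: failure of the KKT conditions.** The function $f_0$ is $C^2$ near $\bar z-\gamma(0,p)$, where $D<0$. Apply the implicit function theorem to $\tilde y+\gamma\nabla_yf_0(x,\tilde y)=y$. It shows that $z\mapsto\tilde z$ is Lipschitz near $\bar z$.

For $z$ near $\bar z$, put $\zeta'=(\xi',p')=\nabla f_0(\tilde z)=\pi(\tilde z)$. Then

$$
\zeta'\in M,\qquad\|\zeta'-\bar z\|=O(\|z-\bar z\|),\qquad z-\tilde z=\gamma(0,p').
$$

The segment $[\tilde z,z]$ lies in $\{|D|<\delta\}$, so $f_1(z)\ge f_1(\tilde z)+\gamma\|p'\|^2$. Using $f_0(\tilde z)=f_1(\tilde z)$ and (6), we obtain

$$
G_\gamma(z)\ge cD(z)_+^r+\tfrac\gamma2\|p'\|^2\ge\epsilon+cD(z)_+^r-O(\|z-\bar z\|^\beta).
$$

Feasible points near $\bar z$ therefore satisfy $D(z)_+=O(\|z-\bar z\|^{\beta/r})$. We also have $D(z)=\langle\nu,z-\bar z\rangle+O(\|z-\bar z\|^2)$. With $s=\min\{2,\beta/r\}>1$, it follows that

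$$
\langle\nu,z-\bar z\rangle\le c_1\|z-\bar z\|^s \tag{9}
$$

for feasible $z$ near $\bar z$. Enlarging $c_1>0$ makes (9) valid for all feasible $z$.

Hence $\bar z$ is the unique global solution of ${\rm (VP)}^\epsilon_\gamma$ for the convex $C^1$ objective

$$
F(z)=2c_1\|z-\bar z\|^s-\langle\nu,z-\bar z\rangle .
$$

Since $\nabla F(\bar z)=-\nu\ne0$, equation (8) shows that $\bar z$ is not a KKT point. When $s=2$, the objective is a positive multiple of $\|z-a\|^2$ plus a constant, where $a=\bar z+\nu/(4c_1)$.

**Step 5: all tolerances.** As $\bar z$ ranges over $Z$, the tolerance in (8) ranges over $[\gamma/2,\ e^2\gamma/2]$. Since $G_\gamma(e^jz)=e^{2j}G_\gamma(z)$, the conclusions of Steps 3 and 4 extend to every $\epsilon>0$.

The gap of $\alpha f_0$ with parameter $\gamma$ is $\alpha$ times the gap of $f_0$ with parameter $\alpha\gamma$. So $f=(\gamma_0/\bar\gamma)f_0$ works for all $\gamma\le\bar\gamma$.

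Finally, the choice $r=\min\{2,\beta/2\}$ gives $s=2$, and the choice $r=2$ gives a Lipschitz gradient. The two choices agree when $N\ge6$. ∎

The objective in (b) has to depend on $\epsilon$. For one fixed objective that is bounded below, the optimal value is monotone in $\epsilon$. Calmness then supplies multipliers at global solutions for almost every $\epsilon$ (Clarke, 1983, Section 6.4).

Unboundedness of $C$ plays no role. In the example $\|\tilde y\|\le\|y\|$, so restricting $X$ and $Y$ to unit balls preserves the conclusions for all sufficiently small $\epsilon$.

The same arguments determine how much smoothness restores generic regularity.

**Proposition 12.** Let $N\ge4$ and $C=\mathbb R^N$. If $f\in C^{N-1}$, then $\mathcal E_\gamma$ has measure zero. For each $\gamma>0$ there is a convex coercive $f\in C^{N-2}$ for which $\mathcal E_\gamma$ contains an interval.

*Proof.* Let $f\in C^{N-1}$. By Lemma 1, $\nabla v_t(z)=\nabla f(\tilde z)$ for every parameter $t\le\gamma$. The implicit function theorem then gives $G_t\in C^{N-1}$.

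Every degenerate point falls under Case 2 in the proof of Theorem 6. So each exceptional tolerance is a critical value of $2G_{\gamma/2}$ restricted to one of countably many hyperplanes. The Morse–Sard theorem for $C^{N-1}$ functions on $\mathbb R^{N-1}$ gives the first claim.

For the second claim, repeat Steps 1–3 with a smooth $\theta$ that vanishes near $0$. Keep only the term $j=0$, and multiply by a constant as in Step 5. ∎

## 5 Restoring the constraint qualification

By Proposition 3, degeneracy requires a segment on which $f(x,\cdot)$ is affine and nonconstant. Such segments can be removed without changing the bilevel program. Let $\phi\in C^2(\mathbb R)$ satisfy $0<\phi'\le1$ and $\phi''>0$. A semi-algebraic example is

$$
\phi(t)=\tfrac12\big(t+\sqrt{1+t^2}\big).
$$

Let $\hat h$, $\hat v_\gamma$ and $\hat G_\gamma$ be the objects obtained by replacing $f$ with $\phi\circ f$.

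For smooth data, the qualitative conclusion of the next theorem can also be deduced by applying the criterion of Alcantara et al. (2026) to $\phi\circ f$. The estimate (10) makes it quantitative, and it covers nonsmooth objectives and coupled constraints.

**Theorem 13.** The objective $\phi\circ f$ has the same solution map $S$, and it satisfies Assumption 1 with the same $\rho$ and $\gamma$. For $z\in C$, put $\mu=\min\{\phi''(t):v(x)\le t\le f(z)\}>0$. Then

$$
\operatorname{dist}\big(0,\ \partial\hat h(z)-\partial\hat v_\gamma(z)\big)\ \ge\ \frac{\mu}{\sqrt{2\gamma}}\,\hat G_\gamma(z)^{3/2}. \tag{10}
$$

In particular, the rescaled problem satisfies ENNAMCQ for every $\epsilon>0$. For no such $\phi$ can the exponent $3/2$ be lowered.

*Proof.* The solution map is unchanged because $\phi$ is strictly increasing. Convexity in $y$ and lower semicontinuity are preserved because $\phi$ is also convex and continuous. Finally, apply $\phi$ to

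$$
f(\tau z+(1-\tau)z')\le\tau f(z)+(1-\tau)f(z')+\tfrac\rho2\tau(1-\tau)\|z-z'\|^2 .
$$

Since $\phi$ is increasing, convex and $1$-Lipschitz, the same inequality follows for $\phi\circ f$.

To prove (10), we may assume $\hat G_\gamma(z)>0$. Define $\tilde z$ and $p$ using $\hat h$, and put $a=f(z)$ and $b=f(\tilde z)$. By (1),

$$
a-b\ge\phi(a)-\phi(b)\ge\hat G_\gamma(z),\qquad\gamma\|p\|\le\big(2\gamma\hat G_\gamma(z)\big)^{1/2}. \tag{11}
$$

On the segment from $\tilde z$ to $z$ we have $\hat h(\tilde z+\tau(z-\tilde z))\le\phi(b+\tau(a-b))$, with equality at both ends. Let $(\xi,q)\in\partial\hat h(z)$. Comparing one-sided derivatives at the two ends gives

$$
\langle q,y-\tilde y\rangle\ge\phi'(a)(a-b),\qquad\langle p,y-\tilde y\rangle\le\phi'(b)(a-b).
$$

Subtracting, we get $\gamma\|p\|\,\|q-p\|\ge\mu(a-b)^2$. Every element of $\partial\hat v_\gamma(z)$ has $y$-component $p$, so (11) yields (10).

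For sharpness, take $n=0$ and $m=1$. Let $f$ be the even convex function with $f(0)=0$ and slope $\sigma_j=2^{-j}$ on $[4\gamma\sigma_j,8\gamma\sigma_j]$, for $j\in\mathbb Z$. At $y_j=6\gamma\sigma_j$ we have $0\le p_j\le\sigma_j$. Hence $\tilde y_j$ is interior to the same linear piece, and $p_j\ge\phi'(0)\sigma_j$.

As $j\to\infty$, we have $\hat G_\gamma(y_j)\to0$, and

$$
\hat G_\gamma(y_j)\ge\tfrac\gamma2\phi'(0)^2\sigma_j^2,\qquad
\hat G_\gamma'(y_j)=\sigma_j\big(\phi'(f(y_j))-\phi'(f(\tilde y_j))\big)=O(\sigma_j^3).
$$

Thus $|\hat G_\gamma'(y_j)|=O(\hat G_\gamma(y_j)^{3/2})$, while $\mu\to\phi''(0)>0$. ∎

In the convergence analysis of Gao et al. (2023, Section 5.2), strict convexity is used only to verify ENNAMCQ, which keeps the penalty parameters bounded. That hypothesis can therefore be dropped when iP-DwCA is run on $\phi\circ f$, provided their other hypotheses hold for the rescaled data. The rescaling changes the relaxed problem, but it changes neither (BP) nor the admissible range of $\gamma$.

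The estimate also bounds the multipliers. Suppose that $C$ is compact, $f$ is continuous, and the upper level subgradients in the KKT system have norm at most $L$. Then every KKT multiplier of the rescaled problem is at most $L\sqrt{2\gamma}/(\mu_0\epsilon^{3/2})$, where $\mu_0=\min_{f(C)}\phi''$.

## 6 Hyperparameter tuning examples

In regularized regression the lower level may have many nonconstant affine segments, so the earlier criteria do not apply. The $x$-component of (3) can nevertheless rule out degeneracy, without any rescaling.

**Proposition 14.** Suppose that Assumption 1 holds with $C=\mathbb R^n_+\times Y$ and

$$
f(x,y)=\ell(Ay)+\sum_{i=1}^nx_iP_i(y),
$$

where $A$ is any matrix, $\ell$ is finite and strictly convex, and each $P_i$ is finite and convex. Then $\mathcal E_\gamma=\emptyset$.

*Proof.* Suppose that (3) holds with $p\neq0$. By (4), $f(x,\cdot)$ is affine on $[\tilde y,y]$, and hence so is each of its convex summands. Strict convexity of $\ell$ gives $Ay=A\tilde y$. Therefore

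$$
\sum_ix_i\big(P_i(y)-P_i(\tilde y)\big)=\gamma\|p\|^2>0 .
$$

On the other hand, $t\mapsto h(tx,y)$ is affine near $t=1$. So $(\xi,p)\in\partial h(z)$ implies $\langle\xi,x\rangle=\sum_ix_iP_i(y)$. The same argument at $\tilde z$ gives $\langle\xi,x\rangle=\sum_ix_iP_i(\tilde y)$, a contradiction. ∎

This covers the elastic net and sparse group lasso models of Gao et al. (2023, Section 6), with any number of features.

A positive lower bound on the hyperparameters can destroy the conclusion. Take $X=[1,2]$, $Y=\mathbb R^2$ and

$$
f(x,y)=\tfrac12(y_1-y_2)^2+x\|y\|_1 .
$$

At $x=1$ and $y=(t,t)$ with $t>\gamma$, we have $p=(1,1)$ and $G_\gamma=\gamma$. Moreover, $-\nabla G_\gamma=(-2\gamma,0,0)\in\mathcal N_C(z)$. Thus ENNAMCQ fails for every $\epsilon\in(0,\gamma]$, and the rescaling of Theorem 13 restores it.

## Appendix A. Proof of Lemma 11

Put $b=2^d$ and $\lambda=b^{-1/\beta}$. Since $\beta<d$, we have $\lambda<\frac12$. Define a Cantor set $K_0\subseteq[0,1]$, and a function $\psi$ on it, by

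$$
t=(1-\lambda)\sum_{k\ge1}a_k\lambda^{k-1},\qquad\psi(t)=\sum_{k\ge1}a_kb^{-k},\qquad a_k\in\{0,1\}.
$$

If the digits of $t,t'\in K_0$ first differ at position $k$, then $|t-t'|\ge(1-2\lambda)\lambda^{k-1}$ and $|\psi(t)-\psi(t')|\le2b^{-k}=2\lambda^{k\beta}$. Hence, with $c$ denoting constants that depend only on $d$,

$$
|\psi(t')-\psi(t)|\le c\,|t'-t|^\beta. \tag{12}
$$

Extend $\psi$ by constants outside $[0,1]$. On each bounded gap $I$ of $K_0$, interpolate the endpoint values by an affine copy of one fixed smooth step function, whose derivative is supported in the middle third.

By (12), $|\psi^{(j)}|\le c\,|I|^{\beta-j}$ on $I$. The support condition then gives

$$
|\psi^{(j)}(t)|\le c\,\operatorname{dist}(t,K_0)^{\beta-j}\qquad(t\notin K_0,\ 1\le j\le d-1). \tag{13}
$$

Integrating the case $j=1$ from the endpoint of a gap extends (12) to all $t\in K_0$ and $t'\in\mathbb R$. In particular, $\psi'=0$ on $K_0$.

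For $j\le d-2$ we have $\beta-j>1$. So (13) shows inductively that $\psi^{(j)}$ is differentiable at each point of $K_0$, with derivative zero. The case $j=d-1$ of (13) gives continuity of the last derivative. Thus $\psi\in C^{d-1}(\mathbb R)$.

Now set $\Phi(u)=\sum_{i=1}^d2^{i-1}\psi(u_i)$ and $K=K_0^d$. The required estimate follows from (12). If $a_{ik}$ denotes the $k$th digit of $u_i$, then on $K$,

$$
\Phi(u)=\sum_{k\ge1}\Big(\sum_{i=1}^d2^{i-1}a_{ik}\Big)b^{-k}.
$$

The inner sums range independently over $\{0,\dots,b-1\}$. Every base-$b$ expansion occurs, so $\Phi(K)=[0,1]$. ∎
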